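# Hardness of Learning Dense Ferromagnetic Restricted Boltzmann Machines at High Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann machines (RBMs) are a basic class of graphical models with latent variables. General RBMs are as hard to learn as sparse parity with noise, whereas ferromagnetic RBMs of bounded degree can be learned in nearly quadratic time under arbitrary external fields. It has remained open whether ferromagnetism alone removes the parity barrier. In this paper, we show that it does not. Under the sparse parity assumption, no polynomial-time algorithm learns ferromagnetic RBMs to total variation distance $1/3$, even at arbitrarily high temperature. We also prove unconditionally that recovering the Markov blankets of $n$ observed variables has statistical query cost $n^{\Omega(\log n/\log\log n)}$, in a regime where polynomially many samples suffice. A regression algorithm attains this exponent up to a constant factor on the same class. Both lower bounds come from one representation theorem, which realizes any slowly varying analytic function of a few signed linear forms with nonnegative weights.

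**Key Words:** latent variables, Markov blanket, sparse parity with noise, statistical queries, density estimation

## 1. Introduction

Latent variable models are widely used to describe dependence in high-dimensional data. Given a weight matrix $J\in\mathbb R^{n\times m}$ with columns $J_r$, and external fields $\mathbf h\in\mathbb R^n$ and $\mathbf b\in\mathbb R^m$, an RBM is the Ising model on $n$ observed and $m$ hidden spins with bipartite interaction $J$. Its observed vector $X\in\{\pm1\}^n$ has distribution

$$
P(x)\propto e^{\Phi(x)},\qquad \Phi(x)=\mathbf h^Tx+\sum_{r=1}^m\log\cosh(J_r^Tx+b_r). \tag{1}
$$

We call $\Phi$ the potential. The machine is *ferromagnetic* if $J\ge0$ entrywise. As in Goel (2019), the fields may have either sign.

Two learning tasks are of primary interest. *Density estimation* asks for a distribution close to $P$ in total variation (TV) distance. *Structure learning* asks for all pairs of observed variables that share a hidden unit, which we call neighbors. In a ferromagnetic machine, $v$ and $w$ are neighbors exactly when

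$$
\kappa_{vw}:=\mathbb E\,\mathrm{Cov}\bigl(X_v,X_w\mid X_{[n]\setminus\{v,w\}}\bigr)
$$

is positive, and the neighbors of $v$ form its Markov blanket. The machine is *$\eta$-nondegenerate* if $\kappa_{vw}\ge\eta$ for all neighbors.

Let $\mathcal F_n(\rho)$ be the class of ferromagnetic RBMs with $n$ observed units, at most $n^3$ hidden units, fields at most $n$ in absolute value, and spectral norm $\|J\|\le\rho$. For $\rho\le1/2$, these models are at high temperature and Gibbs sampling mixes rapidly (Hayes, 2006).

Both tasks are statistically easy on this class. Rounding the parameters gives an $\varepsilon$-cover of log-cardinality $O(n^4\log(n/\varepsilon))$, so minimum distance estimation needs only $\mathrm{poly}(n/\varepsilon)$ samples (Devroye and Lugosi, 2001). Since $\kappa_{vw}$ is Lipschitz in TV distance (Lemma D.5), $\mathrm{poly}(n/\eta)$ samples determine the structure. In this paper, we show that both tasks are nevertheless computationally hard.

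## 2. Related Work and Contribution

Section 2.1 reviews the known algorithms and lower bounds, and Section 2.2 describes what we add.

### 2.1. Related Work

Fully observed Ising models can be learned by convex methods with nearly optimal sample size (Santhanam and Wainwright, 2012; Vuffray et al., 2016; Klivans and Meka, 2017). With general latent variables, the problem is hard (Bogdanov et al., 2008).

For RBMs, Bresler et al. (2019) established a dichotomy. Weights of both signs can encode sparse parity with noise, while a greedy algorithm learns bounded-degree machines with nonnegative weights and fields. Goel (2019) extended the positive result to arbitrary fields. She also showed that a ferromagnetic machine cannot represent the parity distribution, because any two neighbors have a positive pairwise coefficient, and she asked for which class of RBMs the hardness really holds. Both algorithms cost at least an exponential in the degree.

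For weights of both signs, Bresler and Buhai (2020) exploited sparsity of the latent layer. Goel et al. (2020) used polynomial logistic regression, with a degree that grows with the $\ell_1$ norm $\lambda$ of the weights at a unit. They also proved lower bounds for that unrestricted class.

The closest hardness results for ferromagnets with fields of both signs concern approximate counting (Goldberg and Jerrum, 2007) and identity testing (Blanca et al., 2020). These rest on the conjectured hardness of approximating a partition function, which is absent at high temperature. To our knowledge, no computational lower bound was known for learning ferromagnetic RBMs.

**Table 1.** Comparison of computational guarantees. Here $\ell=\log(1/\eta)$, and SQ stands for statistical query.

| Class | Task | Cost | Reference |
|---|---|---|---|
| $J\ge0$, fields $\ge0$, bounded degree | structure | $\tilde O(n^2)$ | Bresler et al. (2019) |
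| $J\ge0$, any fields, bounded degree | structure | $\tilde O(n^2)$ | Goel (2019) |
| any signs | structure | $n^{O(\lambda\log(\lambda/\eta))}$ | Goel et al. (2020) |
| any signs | density | parity-hard | Bresler et al. (2019) |
| $\mathcal F_n(\rho)$, any $\rho>0$ | density | parity-hard | Theorem 4.2 |
| $\mathcal F_n(1/\ell)$ | structure | $n^{\Theta(\ell/\log\ell)}$ (SQ) | Theorems 4.3, 4.4 |
| $\mathcal F_n(1/2)$ | structure | $n^{O(\ell^2)}$ | Theorem 4.4 |

Our proofs borrow several ideas. Hiding a direction by matching low moments is due to Diakonikolas et al. (2017), and its version on the hypercube is due to Diakonikolas et al. (2022). Our sampler uses the Hubbard–Stratonovich transform (Hubbard, 1959). Lemma D.1 adapts the contour proof of exponential convergence of the trapezoidal rule (Trefethen and Weideman, 2014). The upper bound follows the regression approach of Goel et al. (2020).

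### 2.2. Our Contribution

The work above leaves three questions. (1) Can sparse parity be embedded in a ferromagnetic RBM? (2) Can a single neighbor relation be hard to detect, although its covariance is always positive? (3) If so, how large is the cost?

- We answer the first question by a reduction that applies to every learning algorithm. Pairwise coefficients cannot be canceled, but we show that they can all be made equal at negligible cost, so that they reveal nothing.
- We answer the other two with an unconditional SQ lower bound and a matching algorithm. The lower bound is superpolynomial as soon as the degree is allowed to be $(\log n)^{\omega(1)}$.

Section 3 gives the constructions and Section 4 states the results. All proofs are in the Supplement. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 3. Our Proposal

### 3.1. A Heuristic Example

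This subsection gives intuition only. Suppose hidden units put weight $t$ on a secret set of $k$ coordinates. They create pairwise couplings of order $t^2$, which expose the set. We could *mask* these by raising every other coupling to the same level. At high temperature this requires $t^2n\lesssim1$. The signal of order $k$ then has size $n^{-k/2}$, and exhaustive search takes time polynomial in its inverse.

Now let the secret be a dense direction $a\in\{\pm1\}^n$, and use the nonnegative weights $t(2\cdot\mathbf 1+a)/\sqrt n$. The couplings have order $t^2/n$, so masking requires only $t\lesssim1$.

It remains to control the terms of order three and higher. For this we use a *comb*, a set of hidden units with a common weight vector and closely spaced fields. With spacing $1/L$, the second derivative of its potential is

$$
\sum_i\operatorname{sech}^2(z-i/L)\approx2L,
$$

with an error exponentially small in $L$. An evenly spaced comb is therefore quadratic and can be masked. Moving its fields slightly adds a prescribed polynomial in $z$, with coefficients of either sign.

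### 3.2. The Comb-and-Mask Construction

Fix integers $L$ and $k$ and vectors $a_1,\dots,a_k\in[-1,1]^n$. Define

$$
y_0=\mathbf 1^Tx/\sqrt n,\qquad y_i=a_i^Tx/\sqrt n,\qquad M=\max_{0\le i\le k}|y_i|,
$$

and set $N=L^{3k}$, $\theta=1/(NL^4)$ and $\Lambda=L^{12k}$. Let $G(y_1,\dots,y_k)$ be analytic, with homogeneous Taylor terms $G_0,G_1,\dots$. A *pair unit* of strength $\vartheta$ is a hidden unit of degree two that adds $\vartheta x_vx_w$ to the potential (Lemma D.2).

> **Algorithm 1. Comb-and-mask construction.**
>
> 1. Put $p_0=y_0$ and $p_i=2y_0+y_i$. Expand $G(p_1-2p_0,\dots,p_k-2p_0)=\sum_\nu c_\nu p^\nu$.
> 2. For each multi-index $\mu\in\mathbb N^{k+1}$ with $1\le|\mu|\le L$, define $\mathbf w_\mu$ by $\mathbf w_\mu^Tx=\theta\,\mu^Tp$, and let
> $$q_\mu(z)=\sum_{\nu\ge\mu,\ 2\le|\nu|\le L}(-1)^{|\nu|-|\mu|}\binom{\nu}{\mu}\frac{c_\nu}{|\nu|!}\Bigl(\frac z\theta\Bigr)^{|\nu|}.$$
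> 3. For each $\mu$, add the comb of Lemma D.1 for $q_\mu$, with weight vector $\mathbf w_\mu$. Write its potential as $F_\mu(\mathbf w_\mu^Tx)$.
> 4. Let $Q=L\sum_\mu\mathbf w_\mu\mathbf w_\mu^T$. For each $v<w$, add a pair unit of strength $2/(Ln)-2Q_{vw}$.
> 5. Choose $\mathbf h$ so that $\mathbf h^Tx=G_1(y)-\sum_\mu F_\mu'(0)\,\mathbf w_\mu^Tx$.

### 3.3. Sampling from Parity Examples

In the problem $\mathrm{SP}(d,k)$, we observe independent vectors $z\in\{\pm1\}^d$ with density $1+\frac12\prod_{i\in S}z_i$ relative to the uniform law, and we must find the set $S$ of size $k$. Treating the label as a coordinate, this includes learning a parity of $k-1$ variables with noise rate $1/4$. The known algorithms take time $d^{\Omega(k)}$ (see, e.g., Valiant, 2015).

The next procedure spreads each coordinate of $z$ over all observed variables. It does not use $S$. Assume that $d+1$ is a power of two, and put $n_0=(d+1)^2$. Take a Hadamard matrix of order $d+1$ whose row $0$ is all ones. Let $a_i\in\{\pm1\}^{n_0}$ be its row $i$ with every entry repeated $d+1$ times. Set $t=1/\Lambda$, $t_0^2=t^2+2/L$ and $t_1=\dots=t_d=t$.

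> **Algorithm 2. Sampler.**
>
> 1. Take a fresh example $z$, a uniform sign $z_0$, and independent standard normals $\gamma_0,\dots,\gamma_d$.
> 2. Set $g_i=z_i|\gamma_i|/\sqrt{1-t_i^2}$ and $f=\sum_{i=0}^d t_ig_ia_i/\sqrt{n_0}$.
> 3. Continue with probability $\prod_v e^{-f_v^2/2}\cosh f_v$. Otherwise return to Step 1.
> 4. Output independent signs $x_v$ with probabilities proportional to $e^{f_vx_v}$.

We count real arithmetic and Gaussian sampling at unit cost.

## 4. Theoretical Results

Section 4.1 states the guarantee for Algorithm 1. We apply it to density estimation in Section 4.2 and to structure learning in Section 4.3.

### 4.1. A General Setting

**Assumption 1.** The integer $L$ exceeds a sufficiently large absolute constant, and $1\le k\le\sqrt L$. The function $G$ is holomorphic on a neighborhood of $\{\xi\in\mathbb C^k:\|\xi\|_\infty\le\Lambda\}$, satisfies $|G|\le1$ on this set, and is real at real points.

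**Theorem 4.1.** *Under Assumption 1, Algorithm 1 gives a ferromagnetic RBM with the following properties:*

- *it has at most $n^2+\Lambda$ hidden units, and $\|J\|^2\le9/L$;*
- *its fields are at most $L+1$ in absolute value, and its nonzero weights are at least $1/(\Lambda\sqrt n)$;*
- *any two observed variables share a pair unit of strength at least $1/(Ln)$;*
- *its potential is $\Phi(x)=\mathrm{const}+y_0^2/L+R(x)$, where*

$$
|R(x)-G(y_1,\dots,y_k)|\le e^{-L/2}\ \text{ if }M\le L,\qquad R(x)\le2+M^2/L\ \text{ for all }x. \tag{2}
$$

No sign condition is placed on $G$ or on the $a_i$. The only trace of ferromagnetism is the term $y_0^2/L$, which depends on neither. For fixed $k$, the error is exponentially small in $L$, while the required radius $\Lambda$ is only polynomial in $L$.

### 4.2. Density Estimation

A *density learner* for a class outputs, with probability at least $9/10$, a nonnegative function whose normalization is within TV distance $1/3$ of the sampled distribution. The output need not be normalized or be an RBM. We say that the learner has time $T(n)$, with $T$ nondecreasing, if $T(n)$ bounds both its running time and the time to evaluate its output.

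**Theorem 4.2.** *Fix $\rho>0$, and suppose $\mathcal F_n(\rho)$ has a density learner with time $T(n)$. Let $d$ be large, and let $k\le0.1\sqrt{\log d/\log\log d}$ be odd with $T(d^6)\le d^k$. Then $\mathrm{SP}(d,k)$ can be solved with probability $1-o(1)$ in time $d^C\,T(d^6)$. Consequently:*

- *$T$ is not polynomial, unless $\mathrm{SP}(d,k)$ can be solved for all large odd $k$ in time $d^{C'}$ with $C'$ independent of $k$;*
- *if $\mathrm{SP}(d,k)$ requires time $d^{\Omega(k)}$ for the largest such $k$, then $T(n)\ge n^{\Omega(\sqrt{\log n/\log\log n})}$ for infinitely many $n$.*

Thus the assumption that separates general from ferromagnetic RBMs at bounded degree also rules out learning dense ferromagnetic RBMs.

### 4.3. Structure Learning

An SQ algorithm (Kearns, 1998) adaptively submits functions $\varphi:\{\pm1\}^n\to[-1,1]$ and receives $\mathbb E_P\varphi$ up to an adversarial error $\tau$. If it makes $q$ queries, its *cost* is $q/\tau^2$. Its other computation is unrestricted. In both theorems below, $n$ is sufficiently large and

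$$
\exp(-n^{1/100})\le\eta\le n^{-2},\qquad \ell=\log(1/\eta). \tag{3}
$$

**Theorem 4.3.** *Consider the $\eta$-nondegenerate models in $\mathcal F_n(1/\ell)$ whose nonzero weights are all at least $\eta$. An SQ algorithm has cost at least $n^{c\ell/\log\ell}$ if it does either of the following on every such model with probability at least $2/3$:*

- *decide whether the last two observed variables are neighbors;*
- *output a distribution within TV distance $\eta$ of the model.*

Taking $\eta=n^{-2}$ gives the bound $n^{\Omega(\log n/\log\log n)}$. We may also keep this $\eta$, apply the theorem to $\Delta\ge(2\log n)^{100}$ of the variables, and leave the others isolated. Every blanket then has size less than $\Delta$, and the cost is $n^{\Omega(\log\Delta/\log\log n)}$.

**Theorem 4.4.** *There is an SQ algorithm that recovers the structure of $\eta$-nondegenerate models with cost and running time*

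- *$n^{O(\ell/\log\ell)}$ on $\mathcal F_n(1/\ell)$;*
- *$n^{O(\ell^2)}$ on $\mathcal F_n(1/2)$.*

The first bound shows that the exponent in Theorem 4.3 is sharp up to a constant factor. The second shows that quasi-polynomial time suffices at constant high temperature, with no bound on degrees or $\ell_1$ norms.

## 5. Conclusion

We have shown that ferromagnetism does not by itself make RBMs efficiently learnable, even when sampling is easy and polynomially many observations suffice. Two questions are not settled here. Our combs use hidden fields of both signs, so dense machines with nonnegative fields are not covered. Our hard instances also have large $\ell_1$ norm $\lambda$, so they do not exclude running time $\mathrm{poly}(n,e^\lambda,1/\eta)$.

---

# Supplement

Supplements A–C prove the theorems. The lemmas they use are collected in Supplement D.

## A. Proof of Theorem 4.1

There are at most $(L+1)^{k+1}\le N$ multi-indices of order at most $L$.

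*The combs exist.* As a function of $p$, $G$ is bounded by $1$ on the polydisc of radius $\Lambda/3$. Cauchy's estimate gives $|c_\nu|\le(3/\Lambda)^{|\nu|}$. Since $\binom\nu\mu\le2^{|\nu|}$ and $\Lambda=N^4\ge18N^2L^5$, each term of $q_\mu$ is bounded on $|z|\le3L$ by

$$
\bigl(18L/(\theta\Lambda)\bigr)^{|\nu|}\le N^{-2}.
$$

Hence $|q_\mu|\le1$ on that disc, and Lemma D.1 applies.

*Parameters.* The entries of $\mathbf w_\mu$ lie in $[\theta/\sqrt n,\,3L\theta/\sqrt n]$. Therefore

$$
0\le Q_{vw}\le9NL^3\theta^2/n\le1/(2Ln),
$$

and the strengths in Step 4 lie in $[1/(Ln),\,2/(Ln)]$. By Lemma D.2, the pair units contribute at most $8/L$ to $\|J\|^2$.

There are at most $3L^2N\le\Lambda$ comb units. Their squared Frobenius norm is at most $27NL^4\theta^2\le1/L$. Since $|F_\mu'(0)|\le3L^2$, we have $|h_v|\le k/\Lambda+9/L\le1$. The weights are at least $\min\{\theta,L^{-1/2}\}/\sqrt n\ge1/(\Lambda\sqrt n)$. This proves the first three claims.

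*The potential.* Write $z_\mu=\mathbf w_\mu^Tx$ and $R_\mu(z)=F_\mu(z)-F_\mu(0)-F_\mu'(0)z-Lz^2$. The pair units and $L\sum_\mu z_\mu^2=x^TQx$ add up to $y_0^2/L$ plus a constant. By Step 5, the stated form of $\Phi$ holds with

$$
R(x)=G_0+G_1(y)+\sum_\mu R_\mu(z_\mu).
$$

Taking the $\nu$-th finite difference of $\mu\mapsto(\mu^Tp)^{|\nu|}$ at zero gives

$$
|\nu|!\;p^\nu=\sum_{\mu\le\nu}(-1)^{|\nu|-|\mu|}\binom\nu\mu(\mu^Tp)^{|\nu|}.
$$

It follows that $\sum_\mu q_\mu(z_\mu)=\sum_{j=2}^LG_j(y)$. We also have $|z_\mu|\le3L\theta M$, and Cauchy's estimate along a complex line gives $|G_j(y)|\le(M/\Lambda)^j$.

If $M\le L$, then $|z_\mu|\le1$. Lemma D.1 and $k\le\sqrt L$ yield

$$
|R-G|\le Ne^{-L}+\sum_{j>L}(L/\Lambda)^j\le e^{-L/2}.
$$

For arbitrary $x$, the bound $F_\mu''\le3L^2$ gives $R_\mu(z)\le\frac32L^2z^2$. Thus

$$
R\le1+M/\Lambda+14NL^4\theta^2M^2\le2+M^2/L.\qquad\square
$$

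## B. Proof of Theorem 4.2

Append uniform bits to the examples so that $d+1$ is a power of two. This at most doubles $d$. Take $L=\lceil\log^2d\rceil$. Then $k\le\sqrt L$ and

$$
\Lambda^{2k}=L^{24k^2}\le d^{0.51}. \tag{4}
$$

With $y_i=a_i^Tx/\sqrt{n_0}$ and $\psi(w)=\sqrt{2/\pi}\int_0^we^{-s^2/2}ds$, define

$$
\pi_0(x)\propto\exp\Bigl(\tfrac12\sum_{i=0}^dt_i^2y_i^2\Bigr),\qquad
\chi(x)=\prod_{i\in S}\psi(ty_i),\qquad
\pi_S=\bigl(1+\tfrac12\chi\bigr)\pi_0 .
$$

Since $k$ is odd, $\chi$ is odd in $x$, and $\pi_S$ is a probability distribution.

*Step 1: Algorithm 2 samples $\pi_S$ exactly.* Orthogonality of the $a_i$ gives $\|f\|^2=\sum_it_i^2g_i^2$. Hence an accepted pair $(g,x)$ has density proportional to

$$
\Bigl(1+\tfrac12\prod_{i\in S}\operatorname{sign}g_i\Bigr)\prod_{i=0}^d\exp\bigl(-g_i^2/2+t_ig_iy_i\bigr).
$$

For a standard normal $\gamma$, we have $\mathbb Ee^{w\gamma}=e^{w^2/2}$ and $\mathbb E[\operatorname{sign}(\gamma)e^{w\gamma}]=e^{w^2/2}\psi(w)$. Integrating over $g$ gives $\pi_S$. If $z$ is uniform, the same computation gives $\pi_0$.

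For uniform $z$, each $f_v$ is a centered normal with variance at most $1/(d+1)$, so $\mathbb E\sum_vf_v^4\le3$. For parity examples, the expectation is at most $3/2$ times as large. Since $\log\cosh s\ge s^2/2-s^4/12$, Step 3 rejects with probability less than $1/2$.

*Step 2: $\pi_S$ is close to a ferromagnetic RBM.* The coordinates form $d+1$ blocks of size $d+1$, and

$$
\sum_{i=0}^dy_i^2=\frac1{d+1}\sum_{\text{blocks}}\Bigl(\sum_{v\in\text{block}}x_v\Bigr)^2.
$$

Thus $\frac{t^2}{2}\sum_iy_i^2$ is realized by pair units within blocks, with squared norm at most $4t^2$. In particular, $\pi_0$ is a zero-field machine made of pair units, with $\|J\|\le1/2$.

For complex $|w|\le1$, we have $|\psi(w)|\le\sqrt{2/\pi}\int_0^1e^{s^2/2}ds<1$. Hence

$$
G(\xi)=\log\Bigl(1+\tfrac12\prod_{i=1}^k\psi(t\xi_i)\Bigr)
$$

satisfies Assumption 1. Apply Theorem 4.1 to $G$ and $(a_i)_{i\in S}$, and add the pair units within blocks. The resulting machine $P_S\propto e^R\pi_0$ has $\|J\|^2\le10/L$.

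Use (2) on $\{M\le L\}$, and use (2) with Lemmas D.3 and D.4 on its complement. This gives $\mathbb E_{\pi_0}|e^R-1-\chi/2|\le Ce^{-L/2}$, and therefore

$$
\mathrm{TV}(P_S,\pi_S)\le Ce^{-L/2}. \tag{5}
$$

*Step 3: $\pi_S$ is separated from $\pi_0$.* Generate $\pi_0$ by Algorithm 2. With probability $1-o(1)$, the accepted $f$ has $\|f\|_\infty\le1$. Given such an $f$, the $x_v$ are independent with variances bounded below. The Berry–Esseen theorem then gives

$$
\Pr\bigl(|y_i|<2/\Lambda\mid f\bigr)\le C\bigl(1/\Lambda+n_0^{-1/2}\bigr).
$$

By a union bound over $S$ and the inequality $\psi(w)\ge w/2$ on $[0,1]$, we have $|\chi|\ge\Lambda^{-2k}$ with probability $1-o(1)$. By (4),

$$
\mathrm{TV}(\pi_S,\pi_0)=\tfrac14\mathbb E_{\pi_0}|\chi|\ge1/d.
$$

Let $\Pi_S$ and $\Pi_0$ be the products of $d^3$ copies of $\pi_S$ and $\pi_0$. By Hoeffding's inequality, there is an event $\mathcal A$ with $\Pi_S(\mathcal A^c)\le e^{-d/2}$ and $\Pi_0(\mathcal A)\le e^{-d/2}$.

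The product of $d^3$ copies of $P_S$ belongs to $\mathcal F_n(\rho)$ with $n=d^3n_0$. This $n$ is at most the sixth power of the original dimension. By (5), $T(n)$ samples from this machine and $T(n)$ samples from $\Pi_S$ differ in TV distance by at most $Cd^{k+3}e^{-L/2}=o(1)$.

*Step 4: a test.* Given examples that are either uniform or parity examples, use Algorithm 2 to supply the learner with samples, which follow $\Pi_0$ or $\Pi_S$. Let $\hat P$ be its normalized output, and put $\varrho=\hat P/\Pi_0$. Draw one more sample $X$ in the same way, and draw an independent $X'\sim\Pi_0$. Report "parity" if the time bounds are respected and $\varrho(X)>\varrho(X')$. This comparison needs no normalizing constant.

In the uniform case, exchangeability shows that the test reports "parity" with probability at most $1/2$. In the parity case, $\mathrm{TV}(\hat P,\Pi_S)\le1/3+o(1)$ with probability at least $9/10-o(1)$. On that event, Markov's inequality gives $\Pi_0(\varrho\ge d)\le1/d$, while

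$$
\Pi_S(\varrho<d)\le\Pi_S(\mathcal A^c)+\mathrm{TV}(\hat P,\Pi_S)+d\,\Pi_0(\mathcal A)\le1/3+o(1).
$$

So the test reports "parity" with probability at least $3/5-o(1)$.

Finally, replacing $z_i$ by a fresh sign makes the examples uniform if $i\in S$, and leaves their law unchanged otherwise. Running the test $O(\log d)$ times for each $i$ recovers $S$. Both consequences follow by substituting the bound on $T$. $\square$

## C. Proofs of Theorems 4.3 and 4.4

**Proof of Theorem 4.3.** Put $d=n-2$, and write the observed vector as $(x,U,V)$ with $x\in\{\pm1\}^d$. Norms and inner products refer to the uniform law. Set

$$
L=\lceil\ell^3\rceil,\qquad \Lambda=L^{24},\qquad j=\Bigl\lfloor\frac{\ell}{1000\log\ell}\Bigr\rfloor,\qquad \delta=\frac{\Lambda^{-3j}}{\sqrt n}.
$$

By (3), for large $n$ we have $2\le j\le d/6$ and

$$
\Lambda\le n,\qquad \eta^{0.95}\le\delta^2\le\frac1{Ln},\qquad n^{j/2}\le\binom dj\le e^{L}. \tag{6}
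$$

*Step 1: the models.* Define

$$
W=\exp\Bigl(\frac{(\mathbf 1^Tx+U)^2+(\mathbf 1^Tx+V)^2}{L(d+1)}\Bigr).
$$

Let $A$ and $B$ be the polynomials of Lemma D.6. For $s\in\{\pm1\}^d$ and $y=s^Tx/\sqrt d$, put

$$
p_0=1+\delta^2UV,\qquad p_s=\bigl(1+\delta UA(y)\bigr)\bigl(1+\delta VB(y)\bigr).
$$

The reference model $P_0\propto Wp_0$ consists of pair units, one of which joins $U$ and $V$.

Regard $\log(1+\delta UA(y))$ as a function of the two forms $s^Tx/\sqrt{d+1}$ and $U/\sqrt{d+1}$. On the polydisc of radius $\Lambda$, Lemma D.6 gives

$$
|\delta UA|\le\delta\sqrt n\,\Lambda\cdot j(3j)^j(3\Lambda)^{2j}\le1/2.
$$

So Assumption 1 holds with $k=2$, and Theorem 4.1 gives a machine on $(x,U)$. In the same way, $\log(1+\delta VB(y))$ gives a machine on $(x,V)$. Let $P_s\propto We^{R_s}$ be their superposition, where $R_s$ is the sum of the two remainders. No hidden unit of $P_s$ touches both $U$ and $V$.

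All these models have $\|J\|^2\le20/L\le\ell^{-2}$ and nonzero weights at least $\delta\ge\eta$. They belong to $\mathcal F_n(1/\ell)$.

*Step 2: approximation.* Write

$$
\Delta_s=p_s-p_0=\delta UA+\delta VB+\delta^2UV(AB-1).
$$

By Lemma D.6 and Khintchine's inequality $\|y\|_{r}\le\sqrt r$, the $L^2$ norms of $A$, $B$ and $AB-1$ are at most $j(3j)^j(1+\sqrt{6j})^{3j}\le1/\delta$. Hence $\|\Delta_s\|_2^2\le3$ and $\|p_s\|_2\le4$.

Let $M$ be the largest absolute value of the five forms used in the two machines. Then $1\le W\le e^{2M^2/L}$, and Lemma D.4 gives $\|W\|_2\le2$. On $\{M\le L\}$, we have $p_s\in[1/4,9/4]$ and $|R_s-\log p_s|\le2e^{-L/2}$. On the complement, we use (2), Lemma D.4 and the Cauchy–Schwarz inequality. Together these give

$$
\|W(e^{R_s}-p_s)\|_1\le Ce^{-L/2},\qquad c\le\langle W,e^{R_s}\rangle\le C. \tag{7}
$$

*Step 3: nondegeneracy.* The event $\{M\le L-1\}$ has probability at least $c$ under both $P_0$ and $P_s$. From any point of it, changing two coordinates keeps $M\le L$ and changes either density by a bounded factor. So the four conditional probabilities of any pair are at least $c$ there.

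Every pair of neighbors shares a pair unit of strength at least $\delta^2$. Lemma D.5(a) therefore gives $\kappa_{vw}\ge c\delta^2>32\eta$. Since $\kappa_{UV}=0$ under $P_s$, Lemma D.5(b) gives $\mathrm{TV}(P_s,P_0)>2\eta$. Thus, for either task, no output is correct for both $P_0$ and $P_s$.

*Step 4: one query.* By Lemma D.6, we can write

$$
\Delta_s=\sum_{i=j}^{3j}\binom di^{-1/2}\sum_{|T|=i}s^Tx^T\,e_i(U,V),\qquad \sum_i\|e_i\|_2^2\le3.
$$

In this display only, $s^T$ and $x^T$ denote products over the set $T\subset[d]$. The functions $e_i$ do not depend on $s$. For uniform $s$, Parseval's identity and the Cauchy–Schwarz inequality give, for every function $\phi$,

$$
\mathbb E_s\langle\phi,\Delta_s\rangle^2\le3\|\phi\|_2^2\Big/\binom dj .
$$

Given a query $\varphi$, take $\phi=W(\varphi-\mathbb E_{P_0}\varphi)$. Then $\langle\phi,p_0\rangle=0$ and $\|\phi\|_2\le4$. By (7),

$$
|\mathbb E_{P_s}\varphi-\mathbb E_{P_0}\varphi|\le C|\langle\phi,\Delta_s\rangle|+Ce^{-L/2}.
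$$

With (6), this yields

$$
\mathbb E_s\bigl(\mathbb E_{P_s}\varphi-\mathbb E_{P_0}\varphi\bigr)^2\le Cn^{-j/2}. \tag{8}
$$

*Step 5: all queries.* Fix the algorithm's random bits, and answer every query by its mean under $P_0$. By (8) and Markov's inequality, all $q$ answers are also valid for $P_s$, except with probability $Cq\tau^{-2}n^{-j/2}$ over $s$. Let the oracle for $P_s$ give these answers whenever they are valid. By Step 3, success probability $2/3$ on every model forces $Cq\tau^{-2}n^{-j/2}\ge1/3$. $\square$

**Proof of Theorem 4.4.** Let $\rho\in\{1/\ell,\,1/2\}$, and put $m_v=\mathbb E[X_v\mid X_{-v}]$. By (1), $m_v=\tanh\phi_v$, where

$$
\phi_v(x)=h_v+\frac12\sum_r\int_{-J_{vr}}^{J_{vr}}\tanh\Bigl(b_r+s+\sum_{w\ne v}J_{wr}x_w\Bigr)ds .
$$

*Polynomial approximation.* Each integrand has the form $\tanh(b+Z)$, where $Z$ is a centered linear form. Lemma D.3 gives $\mathbb E|Z|^D\le(C\rho\sqrt D)^D$. Truncate the Fourier representation

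$$
\tanh z=\int_0^\infty\frac{\sin(\omega z)}{\sinh(\pi\omega/2)}\,d\omega
$$

at $\omega=10\ell$. The uniform error is at most $Ce^{-15\ell}$, and the $i$-th derivative of the truncated function is at most $2(10\ell)^i$. Its Taylor polynomial of degree $D-1$ at $b$ therefore has expected error at most $(C\ell\rho/\sqrt D)^D$.

This error is below $e^{-6\ell}$ for some $D=\Theta(\ell/\log\ell)$ if $\rho=1/\ell$, and for some $D=\Theta(\ell^2)$ if $\rho=1/2$. Summing over at most $n^3$ hidden units, we find that $\phi_v$ is within $\eta^3$ in $L^1(P)$ of a polynomial in $x_{-v}$ with degree less than $D$ and coefficient norm at most $n^{CD}$.

*Regression.* Minimize the convex function

$$
\mathcal L(p)=\mathbb E\bigl[\log\cosh p(X)-X_vp(X)\bigr]
$$

over these polynomials. The coordinates of its gradient are statistical queries, up to scaling. Projected gradient descent reaches accuracy $\eta^3$ in $n^{O(D)}$ steps with tolerance $n^{-O(D)}$ (see Feldman et al., 2017).

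The loss is $2$-Lipschitz in $p$, so the output satisfies $\mathcal L(\hat p)-\mathcal L(\phi_v)\le3\eta^3$. This difference is an average Kullback–Leibler divergence. By Pinsker's inequality, $\hat m_v=\tanh\hat p$ satisfies $\mathbb E(\hat m_v-m_v)^2\le6\eta^3$.

*Selection.* By Lemma D.5(c), $\mathbb E[(X_v-m_v)(X_w-m_w)]$ is zero for non-neighbors and at most $-15\eta/16$ for neighbors. Replacing $m$ by $\hat m$ changes it by $O(\eta^{3/2})$. Estimating it to accuracy $\eta/8$ and thresholding at $-\eta/2$ recovers the structure. $\square$

## D. Lemmas and Proofs

Lemma D.1 constructs the combs. Lemmas D.2–D.5 collect facts about ferromagnetic machines and Gaussian tails. Lemma D.6 supplies the polynomials used in Theorem 4.3.

**Lemma D.1.** *Let $L$ be a sufficiently large integer. Let $q$ be a real polynomial of degree at most $L$, with $q(0)=q'(0)=0$ and $|q|\le1$ on the complex disc of radius $3L$. Then there are $2L^2+1$ numbers $b_i\in[-L-1,L+1]$ such that $F(z)=\sum_i\log\cosh(z-b_i)$ satisfies*

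$$
|F(z)-F(0)-F'(0)z-Lz^2-q(z)|\le e^{-L}\qquad\text{for }z\in[-1,1].
$$

*Proof.* Write $\mathrm i=\sqrt{-1}$, and define the real polynomial

$$
\Psi(b)=Lb+\frac{q(b+\mathrm i\pi/2)-q(b-\mathrm i\pi/2)}{2\pi\mathrm i},\qquad
\Psi'(b)=L+\frac1{2\pi}\int_{-\pi/2}^{\pi/2}q''(b+\mathrm i\alpha)\,d\alpha .
$$

Fix $z\in[-1,1]$ and put $f(b)=\operatorname{sech}^2(z-b)$. For $|s|<2$,

$$
\int_{\mathbb R}f(b)e^{sb}db=\frac{\pi s\,e^{sz}}{\sin(\pi s/2)},\qquad
\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{\mathrm is\alpha}d\alpha=\frac{\sin(\pi s/2)}{\pi s}.
$$

So the two averaging operations are inverse to each other on exponentials. Differentiating in $s$ at zero, they are also inverse on polynomials. Hence

$$
\int_{\mathbb R}f\,\Psi'\,db=2L+q''(z). \tag{9}
$$

Cauchy's estimate gives $|q''|\le2/L^2$ on the disc of radius $2L$. Thus, for $|\operatorname{Re}b|\le L+1$ and $|\operatorname{Im}b|\le1$, we have $|\Psi(b)-Lb|\le1/\pi$ and $|\Psi'(b)-L|\le L^{-2}$. In particular, $\Psi$ is increasing on $[-L-1,L+1]$. Define points of this interval by

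$$
\Psi(b_i)=i\quad(|i|\le L^2),\qquad \Psi(b_\pm)=\pm(L^2+\tfrac12).
$$

Then $|b_\pm\mp L|\le1$.

Consider the rectangle $b_-\le\operatorname{Re}b\le b_+$, $|\operatorname{Im}b|\le1$. The function $f$ is holomorphic there. Moreover, $\operatorname{Im}\Psi(b)$ has the sign of $\operatorname{Im}b$ and modulus at least $(L-1)|\operatorname{Im}b|$. So $\Psi$ takes integer values only at the $b_i$.

Let $\mathcal C_+$ and $\mathcal C_-$ be the upper and lower boundary paths from $b_-$ to $b_+$. The residue theorem for $\pi f\Psi'\cot(\pi\Psi)$ gives

$$
F''(z)=\sum_if(b_i)=\int_{b_-}^{b_+}f\Psi'\,db+\int_{\mathcal C_+}\frac{f\Psi'\,db}{e^{-2\pi\mathrm i\Psi}-1}+\int_{\mathcal C_-}\frac{f\Psi'\,db}{e^{2\pi\mathrm i\Psi}-1}.
$$

On the horizontal sides, $|f|\le4$ and the denominators have modulus at least $e^{2\pi(L-1)}-1$. On the vertical sides, $|f|\le Ce^{-2L}$. There $\operatorname{Re}\Psi$ is within $L^{-2}$ of a half-integer, so the denominators have modulus at least $1$. The last two integrals are therefore $O(Le^{-2L})$.

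The growth bound for polynomials outside a disc gives $|q''(\zeta)|\le\max\{1,|\zeta|/(2L)\}^L\le e^{|\zeta|/2}$. So the part of (9) outside $[b_-,b_+]$ is $O(e^{-3L/2})$. We conclude that $|F''(z)-2L-q''(z)|\le e^{-L}$ on $[-1,1]$. Integrating twice proves the lemma. $\square$

**Lemma D.2.** *For $0<\vartheta\le1/2$, there is $\omega>0$ with $\vartheta\le\omega^2\le2\vartheta$ such that*

$$
\log\cosh\bigl(\omega(x_v+x_w)\bigr)=\vartheta(1+x_vx_w).
$$

*If the strengths of the pair units at each variable sum to at most $s$, these units have $\|J\|^2\le4s$. Squared norms are subadditive under superposition of machines.*

*Proof.* Solve $\frac12\log\cosh(2\omega)=\vartheta$, and use $\omega^2/2\le\frac12\log\cosh(2\omega)\le\omega^2$ on $[0,1]$. The row sums of $JJ^T$ are then at most $4s$. Under superposition, the matrices $JJ^T$ add. $\square$

**Lemma D.3.** *In a ferromagnetic RBM with $\|J\|\le1/2$ and arbitrary fields, every $a\in\mathbb R^n$ satisfies $\mathbb E\,e^{a^T(X-\mathbb EX)}\le e^{\|a\|^2}$. In particular, if $\|a\|\le1$, then $\Pr(|a^T(X-\mathbb EX)|>s)\le2e^{-s^2/4}$.*

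*Proof.* Let $Z$ list all observed and hidden spins, with interaction matrix $\tilde J$, fields $\tilde h$ and covariance matrix $\Sigma$. Then $\|\tilde J\|=\|J\|$. Increasing functions of $Z$ are nonnegatively correlated (Fortuin et al., 1971), so $\Sigma\ge0$ entrywise.

We now argue as in Newman (1980). Since $s-\tanh s$ is increasing, for $i\ne i'$,

$$
\Sigma_{ii'}=\mathrm{Cov}\bigl(\tanh((\tilde JZ)_i+\tilde h_i),\,Z_{i'}\bigr)\le(\tilde J\Sigma)_{ii'} .
$$

Thus $0\le\Sigma\le I+\tilde J\Sigma$ entrywise, and $\|\Sigma\|\le2$. This holds for all fields, so the Hessian of the log moment generating function has norm at most $2$ everywhere. $\square$

**Lemma D.4.** *Let $M$ be the largest absolute value of at most $L$ random variables, each satisfying $\Pr(|y|>s)\le2e^{-s^2/4}$. For large $L$,*

$$
\mathbb E\,e^{8M^2/L}\le2,\qquad \mathbb E\bigl[e^{8M^2/L};\,M>L\bigr]\le e^{-L}.
$$

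*Proof.* Integrating the tails gives $\mathbb Ee^{M^2/8}\le3L$. By Jensen's inequality, the first quantity is at most $(3L)^{64/L}$. On $\{M>L\}$ we have $e^{8M^2/L}\le e^{M^2/8-L^2/16}$, which gives the second bound. $\square$

**Lemma D.5.** *Fix $v\ne w$ in a ferromagnetic RBM. Let $p_{\pm\pm}$ be the conditional probabilities of $(X_v,X_w)$ given the other observed variables.*

*(a) The conditional covariance is $4(1-e^{-4\vartheta})p_{++}p_{--}$, where $\vartheta$ is a sum over hidden units. Unit $r$ contributes an amount in $[0,J_{vr}J_{wr}]$, which is positive if $J_{vr}J_{wr}>0$. A pair unit on $\{v,w\}$ contributes its strength.*

*(b) Any two distributions satisfy $|\kappa_{vw}(P)-\kappa_{vw}(P')|\le16\,\mathrm{TV}(P,P')$.*

*(c) If $\|J\|\le1/2$, then $-\mathbb E[(X_v-m_v)(X_w-m_w)]$ lies between $\frac{15}{16}\kappa_{vw}$ and $\kappa_{vw}$.*

*Proof.* (a) The conditional law is proportional to $\exp(\vartheta x_vx_w+\text{linear terms})$, and its covariance is $4(p_{++}p_{--}-p_{+-}p_{-+})$. The contribution of unit $r$ to $\vartheta$ is one quarter of the integral of a translate of $\operatorname{sech}^2(s+s')$ over $[-J_{vr},J_{vr}]\times[-J_{wr},J_{wr}]$.

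(b) In terms of joint probabilities $\alpha_1,\dots,\alpha_4$, the quantity $\kappa_{vw}$ is a sum of terms $4(\alpha_1\alpha_4-\alpha_2\alpha_3)/\sum_i\alpha_i$, one for each value of the other variables. Each partial derivative is at most $8$ in absolute value.

(c) Condition on the other variables. Regression on a binary variable is linear, so the two residuals have covariance $-(1-\sigma\sigma')\,\mathrm{Cov}(X_v,X_w)$, where $\sigma$ and $\sigma'$ are the two regression slopes. Both slopes lie in $[0,\vartheta]$, and $\vartheta\le\|J\|^2\le1/4$. $\square$

For uniform $x\in\{\pm1\}^d$ and $y=s^Tx/\sqrt d$, the orthonormal Krawtchouk polynomials are

$$
K_i(y)=\binom di^{-1/2}\sum_{|T|=i}\prod_{v\in T}s_vx_v.
$$

They satisfy

$$
yK_i=\beta_{i+1}K_{i+1}+\beta_iK_{i-1},\qquad \beta_i=\sqrt{i(d-i+1)/d}, \tag{10}
$$

and $1=\beta_1\le\beta_2\le\cdots$ up to index $d/2$.

**Lemma D.6.** *Let $2\le j\le d/6$. There are real polynomials $A$ and $B$, not depending on $s$, such that $A$, $B$ and $AB-1$ all lie in the span of $K_j,\dots,K_{3j}$. For all complex $\zeta$,*

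$$
|A(\zeta)|\le(1+|\zeta|)^j,\qquad |B(\zeta)|\le j(3j)^j(1+|\zeta|)^{2j}.
$$

*Proof.* Take $A=K_j$ and $B=\sum_{i=0}^{j-1}c_iK_{j+i}$. Since $AB$ has degree less than $3j$, it suffices to choose the $c_i$ so that

$$
\mathbb E[y^rAB]=\mathbb E[y^r],\qquad 0\le r<j. \tag{11}
$$

By (10), $\mathbb E[y^rK_iK_{i'}]$ is a sum over nearest-neighbor walks of length $r$ from $i$ to $i'$. A walk has as its weight the product of the $\beta$'s indexed by the higher endpoints of its steps.

Put $\Pi_r=\beta_{j+1}\cdots\beta_{j+r}$. Every walk of length $r$ that starts at or below $j$ has weight at most $\Pi_r$. Therefore $0\le\mathbb Ey^r\le2^r\Pi_r$. Also, $\mathbb E[y^rK_jK_{j+i}]$ is zero for $i>r$, equals $\Pi_r$ for $i=r$, and lies in $[0,j^{r-i}\Pi_r]$ for $i<r$.

So (11) is a nonsingular triangular system, and its solution satisfies

$$
|c_r|\le2^r+\sum_{i<r}j^{r-i}|c_i|.
$$

Induction gives $|c_r|\le(3j)^r$. Finally, (10) gives $|K_{i+1}(\zeta)|\le|\zeta||K_i(\zeta)|+|K_{i-1}(\zeta)|$. Hence $|K_i(\zeta)|\le(1+|\zeta|)^i$, and the stated bounds follow. $\square$
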